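# Bayesian Learning from Pairwise Tests: Tractable on Every Graph, Hard with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veness and Hutter showed that the Bayesian mixture over monotone conjunctions is #P-hard to compute, using examples with two zeros each. We determine the complexity of prediction from such examples when the target is drawn from the prior. If the examples do not depend on the labels, then for every sequence of examples and every product prior, an online algorithm comes within $\varepsilon$ bits of the expected cumulative loss of Bayes in time $\mathrm{poly}(d,n,1/\varepsilon)$. The method also samples and approximately counts the preimages of a typical output of any Boolean map in which each output reads two inputs. If the examples may depend on earlier labels, prediction is hard if and only if one-way functions exist, and every efficient predictor then loses $d^{1-o(1)}$ additional bits. If learning parity with noise is subexponentially hard, one round of feedback suffices.

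**Keywords.** Conjunctions, Bayesian Inference, Logarithmic Loss, Independent Sets, One-Way Functions

## 1 Introduction

In 2014, Veness and Hutter [VH14, VHOB15] recast Valiant's problem of learning conjunctions [Val84] as online prediction under the logarithmic loss. The uniform Bayesian mixture over conjunctions of $d$ variables loses at most $d$ bits, which is optimal. They showed that this mixture is easy to compute from positive examples and #P-hard to compute from negative ones. Their reduction, whose key step is due to McKay, turns each edge of a graph into a negative example with two zeros. The mixture then counts independent sets, so even approximating it is NP-hard [Sly10]. They therefore designed other predictors, with losses $O(d^2)$ and $O(d\log n)$ on $n$ examples.

Our starting point is that the hard label sequence is extremely unlikely under the mixture itself. A source coder could ignore it at almost no cost in expected code length. Typical data mixes negative examples, which create constraints, with positive examples, which remove variables. We ask whether Bayesian prediction is tractable on such data.

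Our first contribution is a positive answer for the whole family of examples used in the hardness proof. For every graph and every product prior, an online algorithm with polynomial running time matches Bayes to any inverse polynomial accuracy (Theorem 8). There is no condition on the degrees, the girth or the prior probabilities. Only the target is random. The proof shows that two independent posterior samples differ in small connected pieces.

Our second contribution extends this to arbitrary two-input gates (Corollary 9). Finding one preimage under such a map is a 2-SAT problem, while counting preimages is hard in the worst case. We show that sampling and approximate counting are easy for typical outputs. Under a standard assumption, this fails for gates with three inputs.

Finally, we show that the independence of the examples from the labels is essential. With feedback, examples with two zeros can evaluate any circuit on a hidden random input. The hardness of Bayesian prediction for conjunctions then characterizes the existence of one-way functions (Theorems 12 and 13).

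## 2 Preliminaries

**Notation.** Logarithms are binary, and $[d]=\{1,\dots,d\}$. For $\mathcal S\subseteq[d]$ and $a\in\{0,1\}^d$, let $h_{\mathcal S}(a)=\bigwedge_{i\in\mathcal S}a^i$. The vector $y\oplus C$ is $y$ with the coordinates in $C$ flipped. For a vertex set $C$ in a graph, $\partial C$ is the set of its neighbors outside $C$, and $N[C]=C\cup\partial C$. Distances between distributions are in total variation.

**Problem Setup.** A target $\mathcal S$ is drawn from a product prior, which includes $i$ with rational probability $\alpha_i\in(0,1)$. At time $t\le n$, an *environment* chooses $a_t$ using the history and its own coins. A possibly randomized predictor outputs a distribution $\rho_t$ on $\{0,1\}$, and the label $x_t=h_{\mathcal S}(a_t)$ is revealed. The cumulative loss is $\mathcal L_n(\rho)=-\sum_t\log\rho_t(x_t)$.

An environment is *pairwise* if each $a_t$ has at most two zeros. It is *oblivious* if it ignores the labels. Fixed sequences and IID sequences are oblivious.

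Let $\xi$ be the Bayesian predictor for the prior. Since $\xi_t$ is the conditional law of $x_t$, the *redundancy* of $\rho$ satisfies

$$R_n(\rho):=\mathbb E[\mathcal L_n(\rho)-\mathcal L_n(\xi)]=\sum_{t=1}^n\mathbb E\,\mathrm{KL}(\xi_t\,\|\,\rho_t).\tag{1}$$

Running times may depend polynomially on the bit length of the prior. We treat coins of rational bias as exact, since they can be simulated with exponentially small error.

**From sampling to prediction.** It suffices to sample approximately from the posterior.

**Lemma 1.** *Let $0<\delta\le1/2$. Suppose that at each time $t$ we can produce $\lceil\delta^{-2}\rceil$ bits which, given the history, are independent with mean $\tilde\xi_t$, where $\mathbb E|\tilde\xi_t-\xi_t(1)|\le\delta^2$. Let $m_t$ be their average. Then $\rho_t(1)=\delta+(1-2\delta)m_t$ has $R_n(\rho)\le20n\delta$.*

*Proof.* Separating bias, sampling error and smoothing gives $\mathbb E(\xi_t(1)-\rho_t(1))^2\le3(\delta^2+\delta^2/4+\delta^2)$. Also

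$$\mathrm{KL}(\xi_t\|\rho_t)\le\frac{(\xi_t(1)-\rho_t(1))^2}{\rho_t(0)\rho_t(1)\ln2},\qquad \rho_t(0)\rho_t(1)\ge\delta/2.$$

Hence each term of (1) is at most $20\delta$. ∎

**Pairwise tests.** Put $Y_i=1$ if $i\notin\mathcal S$, and $Y_i=0$ otherwise. The label of $a$ is the conjunction of the $Y_i$ over the zeros of $a$. A fixed pairwise sequence is thus an instance of the following model, with all variables monotone.

**Definition 2.** A *pairwise system* consists of independent bits $Y_1,\dots,Y_d$ with $\Pr(Y_u=1)=p_u\in(0,1)$, and fixed tests $f_1,\dots,f_n$. Each test is a conjunction of at most two literals on distinct variables. The variables are partitioned into a set $M$ of *monotone* variables, which are never negated, and *fair* variables, which have $p_u=1/2$. The labels are $x_t=f_t(Y)$.

Let $\Omega_t$ be the set of assignments consistent with the first $t$ labels, and let $\mu_t$ be the prior conditioned on $\Omega_t$. The graph $G_t$ on $[d]$ joins two variables if they share one of the first $t$ tests. We write $q_u=1-p_u$, $p(U)=\prod_{u\in U}p_u$ and $q(U)=\prod_{u\in U}q_u$.

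## 3 Disagreement between posterior samples

Fix $t$ and omit it from the notation. The *disagreement components* of two assignments are the connected components of the subgraph of $G$ induced by the variables on which they differ.

**Lemma 3.** *Let $y,y'\in\Omega$, and let $C$ be one of their disagreement components.*

*(a) Every test joining two vertices of $C$ has exactly one true literal under $y$.*

*(b) In every test joining $C$ to $\partial C$, the literal on $\partial C$ is false under both $y$ and $y'$.*

*(c) Both $y\oplus C$ and $y'\oplus C$ lie in $\Omega$.*

*(d) If $y$ vanishes on $B\subseteq M$, then a sample from $\mu$ equals one throughout $B$ with probability at most $p(B)$.*

*Proof.* A literal on $C$ is true under exactly one of $y,y'$. Every test meeting $C$ therefore has label 0. This gives (a), and it gives (b) because $y$ and $y'$ agree on $\partial C$.

The assignment $y\oplus C$ agrees with $y'$ on $N[C]$ and with $y$ outside $C$. Each test lies within $N[C]$ or avoids $C$. Together with symmetry, this proves (c).

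For (d), every test meeting $B$ has label 0, so setting variables of $B$ to zero preserves consistency. Condition on the variables outside $B$. If the all-ones setting of $B$ is consistent, then every setting is, and its conditional probability is $p(B)$. Otherwise that probability is zero. ∎

**Comparison with percolation.** Draw $Y$ from the prior, and then draw $Y'$ from the posterior given the labels of $Y$. Given the labels, these are independent samples from $\mu$. Fix a vertex $v$ and let $C_v$ be its disagreement component, which is empty if $Y_v=Y'_v$.

For a connected set $U$, define $\pi(U)=p(U)q(\partial U)$. This is the probability that $U$ is an open cluster when each vertex $u$ is opened independently with probability $p_u$. Consequently

$$\sum_{U\ni v,\ U\text{ connected}}\pi(U)\le1.\tag{2}$$

For connected $U\ni v$ and $c\in\{0,1\}$, let $E(U,c)$ be the event that:

1. $Y_v=c$;
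2. every test joining two vertices of $U$ has exactly one true literal under $Y$;
3. in every test joining $U$ to $\partial U$, the literal on $\partial U$ is false under $Y$;
4. $Y'$ differs from $Y$ throughout $U$.

**Lemma 4.** *For every connected $U\ni v$,*

$$\Pr(E(U,c))\le\pi(U),\qquad \Pr(C_v=U)\le2\,\pi(U)\,q(U\cap M)^{1/2}.$$

*Proof.* Since $U$ is connected, conditions 1–3 allow at most one pattern for $Y$ on $N[U]$. Suppose it exists, and let $B_c$ be the set of monotone variables of $U$ that vanish in it. Fair variables have $p_u=q_u$, so the pattern has probability $p(U\setminus B_c)q(B_c)q(\partial U)$. Given $Y$, condition 4 has probability at most $p(B_c)$ by Lemma 3(d). Thus $\Pr(E(U,c))\le\pi(U)q(B_c)$.

Now suppose $\Pr(C_v=U)>0$. By Lemma 3, the event $\{C_v=U,\ Y_v=c\}$ implies $E(U,c)$. Exchanging $Y$ and $Y'$ shows that its probability is the same for both values of $c$. The sets $B_0$ and $B_1$ partition $U\cap M$, so the geometric mean of the two bounds gives the second claim. ∎

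Percolation clusters can be large, so this comparison alone does not make $C_v$ small. The remaining gain comes from a spanning tree. A component with many leaves accounts for exponentially many terms of (2). A large component with few leaves consists mostly of unbranched paths, which are unlikely.

**Theorem 5.** *For every pairwise system and every integer $k\ge1$, with probability at least $1-8d\,2^{-k}$ every disagreement component $C$ of $Y,Y'$ satisfies*

$$q(N[C])\ge2^{-K},\qquad K:=144k+28.$$

*Proof.* Fix $v$. For a connected set $C\ni v$, take its breadth-first tree from $v$, breaking ties by index. A *leaf* is a childless vertex other than $v$. Removing any set of leaves keeps $C$ connected.

*Components with many leaves.* Call a leaf of $C=C_v$ *quiet* under an assignment if its literal is false in every test joining it to $C$. Let $L_0$ and $L_1$ be the leaves that are quiet under $Y$ and $Y'$ respectively. Let $L_2$ contain the other leaves.

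When $C$ is nonempty, the event $E(C\setminus L,Y_v)$ holds for every $L\subseteq L_0$, because $\partial(C\setminus L)\subseteq L\cup\partial C$. By Lemma 4 and (2), the expected number of events $E(U,c)$ that hold is at most 2. Markov's inequality gives $\Pr(|L_0|>k)\le2^{1-k}$. By symmetry, the same bound holds for $L_1$.

A leaf belongs to $L_2$ exactly when both of its literals occur in tests joining it to $C$. So $L_2$ is determined by $C$ and consists of fair variables. For each $u\in L_2$, choose a test joining $u$ to its parent. Choose also a vertex $w(u)\in C$ joined to $u$ through the opposite literal of $u$.

Consider the graph on $L_2$ formed by those edges $\{u,w(u)\}$ that lie in $L_2$. Each of its subgraphs has at most as many edges as vertices, so it is 3-colorable. Fix an independent set $I(C)$ in it of size at least $|L_2|/3$.

Let $C$ be any nonempty possible value of $C_v$, let $L\subseteq I(C)$, and put $U=C\setminus L$. Since $p(L)=q(L)$,

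$$\pi(U)\ge p(U)q(L)q(\partial C)=\pi(C).$$

Every vertex of $L$ is joined to $U$ through both of its literals. By Lemma 3(b), no vertex outside $C$ is. Hence $U$ determines both $L$ and $C$, and (2) yields

$$\sum_C\pi(C)\,2^{|L_2|/3}\le1,$$

where the sum is over these possible values. Lemma 4 now gives $\Pr(|L_2|>3k)\le2^{1-k}$. Altogether,

$$\Pr(C_v\text{ has more than }5k\text{ leaves})\le6\cdot2^{-k}.\tag{3}$$

*Components with few leaves.* Let $r_u=p_u/\sqrt{q_u}$ for monotone $u$, and $r_u=1$ for fair $u$. In both cases

$$1+\tfrac25r_u\le q_u^{-1/2}.\tag{4}$$

Indeed, $r_u=(1+\sqrt{q_u})(q_u^{-1/2}-1)$ in the first case, and $7/5<\sqrt2$ in the second. Define $\omega(C)=q(N[C])^{3/4}\prod_{u\in C}r_u$. Lemma 4 then reads

$$\Pr(C_v=C)\le2\,\omega(C)\,q(N[C])^{1/4}.\tag{5}$$

Enumerate the connected sets containing $v$ by breadth-first search. Initially $v$ is examined, admitted and queued. Each step removes a vertex from the queue, examines all its unexamined neighbors, and admits and queues some subset of them. Give a partial search the value

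$$\prod_{u\text{ examined}}q_u^{3/4}\ \prod_{u\text{ admitted}}r_u\ \cdot(2/5)^{i}\,2^{-7j},$$

where $i$ is the queue length and $j$ is the number of processed vertices without children. The initial value is at most 1.

Suppose a step examines the set $W$, and put $Q=q(W)$. By (4), the values of all its outcomes sum to the current value multiplied by

$$\tfrac52Q^{3/4}\Big(2^{-7}+\prod_{u\in W}\big(1+\tfrac25r_u\big)-1\Big)\le\tfrac52\big(2^{-7}+Q^{1/4}-Q^{3/4}\big)<1.$$

The last inequality uses $z-z^3<0.385$ on $[0,1]$. The values of all completed searches therefore sum to at most 1.

A tree with at most $5k$ leaves has at most $5k+1$ childless vertices. So the corresponding sets $C$ have $\sum_C\omega(C)\le2^{35k+7}$. By (5), the probability that $C_v$ is one of them and has $q(N[C_v])<2^{-K}$ is at most $2\cdot2^{35k+7-K/4}=2^{1-k}$. Adding (3) and summing over $v$ completes the proof. ∎

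**Discussion.** Exchanging disagreement components of two hard-core configurations goes back to van den Berg and Steif [BS94]. They obtain uniqueness when an associated percolation process is subcritical. Here no subcriticality is assumed. Averaging over the labels supplies the factor $q(\partial U)$, and (2) holds on every graph.

## 4 An efficient algorithm for oblivious side information

Theorem 5 suggests a Markov chain that flips one connected set at a time. We do not show that it mixes from every starting point. It will be enough to control starting distributions of bounded density, which the online setting provides.

**Algorithm.** The algorithm keeps one hypothesis $y$. When a label contradicts it, the algorithm runs the chain for the previous posterior, in batches of $s$ steps, until the contradiction disappears.

> **Algorithm 1**, with parameters $s$ and $J$
>
> 1. Draw $y$ from the prior.
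> 2. For $t=1,\dots,n$:
>    - Observe $f_t$ and $x_t$.
>    - While $f_t(y)\ne x_t$, and at most $J$ times, apply $s$ steps of $\mathrm{Move}_{t-1}$ to $y$.
>    - If $f_t(y)\neq x_t$, fail.
>
> **$\mathrm{Move}_t(y)$**
>
> 1. With probability $1/2$, return $y$.
> 2. Open each $u\in M$ with $y_u=1$. Open every other $u$ independently with probability $p_u$.
> 3. Choose $v\in[d]$ uniformly. If $v$ is closed, return $y$.
> 4. Let $C$ be the open cluster of $v$ in $G_t$, and let $A=\{u\in C\cap M:y_u=1\}$.
> 5. If $y\oplus C\in\Omega_t$, return it with probability $q(A)$. In all other cases return $y$.

**Analysis.** Fix $t$ and the first $t$ labels, and let $P$ be the transition matrix of $\mathrm{Move}_t$. Call a nonempty connected set $C$ *admissible* at $y\in\Omega$ if $y\oplus C\in\Omega$ and $y$ vanishes on $M\cap\partial C$. Only admissible sets can be flipped. For such a set, put $B=\{u\in C\cap M:y_u=0\}$. Then

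$$P(y,y\oplus C)=\frac{|C|}{2d}\,p(C\setminus A)\,q(\partial C)\,q(A)=\frac{|C|}{2d}\,\frac{p(B)}{q(B)}\,q(N[C]).\tag{6}$$

Flipping $C$ preserves admissibility and exchanges $A$ with $B$. It multiplies the prior probability by $p(B)q(A)/(q(B)p(A))$. Hence $P$ is reversible with respect to $\mu$. By step 1, its eigenvalues lie in $[0,1]$.

Let $\beta$ be the probability that two independent samples from $\mu$ have a disagreement component with $q(N[C])<2^{-K}$.

**Lemma 6.** *For every $h:\Omega\to[0,1]$ and $s\ge1$,*

$$\mathbb E_\mu\,|P^sh-\mathbb E_\mu h|\ \le\ \kappa:=\big(\beta/2+d^22^K/s\big)^{1/2}.$$

*Proof.* Let $g:\Omega\to[0,1]$, and write

$$\mathcal E(g)=\langle g,(I-P)g\rangle_\mu=\tfrac12\sum_{y,y'}\mu(y)P(y,y')(g(y)-g(y'))^2.$$

Draw $Y,Y'$ independently from $\mu$. Call the pair *good* if all its components satisfy $q(N[C])\ge2^{-K}$. Order the components $C_1,C_2,\dots$ by their least vertices, and let $Y^{j}$ be $Y$ with the first $j$ of them flipped. Each $Y^j$ lies in $\Omega$ by Lemma 3(c). By Cauchy–Schwarz,

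$$2\,\mathrm{Var}_\mu(g)\le\beta+d\;\mathbb E\Big[\mathbf 1_{\rm good}\sum_j\big(g(Y^j)-g(Y^{j-1})\big)^2\Big].$$

Among pairs with a given disagreement set, flipping $C_1,\dots,C_{j-1}$ in both assignments is a bijection. It only exchanges coordinates between them, so it preserves probability. We may therefore replace the $j$th summand by $(g(Y\oplus C_j)-g(Y))^2$.

Given $Y=y$, Lemma 3 shows that a set $C$ can be a component only if it is admissible. It also shows that this has probability at most $p(B)$. If $q(N[C])\ge2^{-K}$, then (6) gives $p(B)\le2d\,2^KP(y,y\oplus C)$. It follows that

$$\mathrm{Var}_\mu(g)\le\beta/2+2d^22^K\mathcal E(g).\tag{7}$$

Take $g=P^sh$, which has values in $[0,1]$ and the same mean as $h$. Since $(1-z)z^{2s}\le1/(2s)$ on $[0,1]$, we have $\mathcal E(g)\le1/(2s)$. The claim follows from (7) and Cauchy–Schwarz. ∎

**Theorem 7.** *For every $\varepsilon\in(0,1)$ there are $s,J\le\mathrm{poly}(d,n,1/\varepsilon)$ with the following property. For every pairwise system and every $t\le n$, the law of the state of Algorithm 1 after round $t$, given the labels, has expected distance at most $\varepsilon$ from $\mu_t$.*

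*Proof.* Fix the labels. Let $\theta_t=\mu_{t-1}(f_t=x_t)$, and let $\kappa_{t-1}$ be the bound of Lemma 6 for $\mu_{t-1}$. Suppose first that round $t$ starts from an exact sample of $\mu_{t-1}$.

Consider an ideal round in which each batch of $s$ steps is replaced by a fresh sample from $\mu_{t-1}$. It returns a sample of $\mu_t$ unless it fails, which has probability $(1-\theta_t)^{J+1}\le1/(J\theta_t)$. The mass entering its $j$th batch has density $(1-\theta_t)^{j-1}h$ with respect to $\mu_{t-1}$, where $h$ is the indicator of $f_t\ne x_t$.

Restore the real batches one at a time, starting with the last. By reversibility, a real batch maps the density $h$ to $P^sh$. So, by Lemma 6, restoring batch $j$ changes the output law by at most $(1-\theta_t)^{j-1}\kappa_{t-1}$. The real round therefore ends within $(\kappa_{t-1}+1/J)/\theta_t$ of $\mu_t$.

A Markov kernel does not increase distance, so the errors of successive rounds add. Here failure is treated as an absorbing state. A label has two possible values, which gives $\mathbb E[1/\theta_t\mid x_{<t}]\le2$. Moreover $\kappa_{t-1}$ depends only on $x_{<t}$. By Theorem 5 and Jensen's inequality, the expected total error is at most

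$$2n\Big(\big(4d\,2^{-k}+d^22^K/s\big)^{1/2}+1/J\Big).$$

Put $\eta=\varepsilon/(4n)$, and choose $J=\lceil1/\eta\rceil$, $k=\lceil\log(8d/\eta^2)\rceil$ and $s=\lceil2d^22^K/\eta^2\rceil$. The error is then at most $\varepsilon$. Since $K=144k+28$, both $s$ and $J$ are polynomial. ∎

We can now state the main result.

**Theorem 8.** *There is a randomized online predictor $\rho$ which, given a product prior, $n$ and $\varepsilon\in(0,1)$, runs in time $\mathrm{poly}(d,n,1/\varepsilon)$ and satisfies*

$$R_n(\rho)\le\varepsilon$$

*in every oblivious pairwise environment. Moreover, with probability at least $1-\varepsilon$, the product $\prod_t\rho_t(x_t)$ is within a factor $1\pm\varepsilon$ of the Bayesian mixture $\xi(x_{1:n};a_{1:n})=\prod_t\xi_t(x_t)$. The degree of the polynomial is an absolute constant.*

*Proof.* Condition on $a_{1:n}$, which is independent of the target. Let $\delta=\varepsilon^4/(80n)$, and run $\lceil\delta^{-2}\rceil$ independent copies of Algorithm 1 with accuracy $\delta^2$. Before $x_t$ is revealed, evaluate $f_t$ on each copy, counting a failed copy as 0. Lemma 1 gives $R_n(\rho)\le\varepsilon^4/4$.

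By the chain rule and Pinsker's inequality, the laws that $\rho$ and $\xi$ assign to $x_{1:n}$ have expected distance at most $\varepsilon^2/2$. Thus $\mathbb E|\rho(x_{1:n})/\xi(x_{1:n})-1|\le\varepsilon^2$, and Markov's inequality gives the second claim. ∎

**Discussion.** Once the determined variables are deleted, the posterior is a hard-core model on the remaining graph. This conditional law also appears in partial rejection sampling [GJL19]. The deletion need not leave a sparse graph. On a $\Delta$-regular graph with all $p_u=1/(2\Delta)$, each edge survives with probability at least $1/2$. Weitz's algorithm [Wei06] handles hard-core models below a threshold determined by the maximum degree. Theorem 8 needs no such condition, because the labels are typical.

Paths through the components of a symmetric difference are due to Jerrum and Sinclair [JS89], and were used for independent sets in [DGM21]. Inequality (7) is a weak Poincaré inequality, and such inequalities were combined with annealing in [HMRW25]. Galanis and Štefankovič [GS26] use equilibrium disagreements for sampling at low temperature. The outer loop of Algorithm 1 is a form of "win-stay, lose-sample" [BDGG14]. The new ingredient is Theorem 5.

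## 5 Arbitrary two-input gates

We next use the fair variables of Definition 2 to remove the restriction to conjunctions.

**Corollary 9.** *Let $f:\{0,1\}^d\to\{0,1\}^n$ be given, with each output depending on at most two inputs, and let $Y$ be uniform. In randomized time $\mathrm{poly}(d,n,1/\varepsilon)$ one can:*

*(a) given $f(Y)$, produce $\hat Y$ such that $(\hat Y,f(Y))$ is within $\varepsilon$ of $(Y,f(Y))$;*

*(b) given $f(Y)$, estimate its number of preimages within a factor $1\pm\varepsilon$, with probability at least $1-\varepsilon$;*

*(c) estimate the Shannon entropy of $f(Y)$ within $\pm\varepsilon$, with probability at least $1-\varepsilon$.*

*Proof.* Up to negation, a function of two bits is either their exclusive-or or a conjunction of at most two literals. Condition on all the exclusive-or outputs. In each component of the graph they form, every variable equals a chosen representative plus a known bit. The representatives remain independent and fair.

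After substitution, each other output is, up to negation, a conjunction of at most two literals on distinct representatives. These tests are fixed by the conditioning, so Theorem 7 proves (a).

Apply (a) to each prefix of the outputs and use Lemma 1. This gives a predictor for $f(Y)$ with any inverse polynomial redundancy. The last step of Theorem 8 then proves (b), since the number of preimages is $2^d$ times the probability of the output.

The expected loss of this predictor is the entropy plus its redundancy. Its loss never exceeds $n\log(1/\delta)$. Averaging polynomially many independent runs proves (c). ∎

**Discussion.** Maps of this kind cannot be one-way, because 2-SAT finds a preimage [Gol00]. Part (a) shows that they cannot even be *distributionally* one-way in the sense of [IL89]. The number two is best possible if decoding random linear codes is hard, since one-way functions with three inputs per output then exist [AIK06]. Exact evaluation for distributions generated by OR gates was studied in [KMR+94], and entropy estimation for low-degree maps in [DGRV11].

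## 6 Side information that depends on the labels

From now on the prior is uniform and $n$ is polynomial in $d$. An environment or predictor is *efficient* if it runs in randomized polynomial time. An environment that sees the labels can keep the few groups of variables on which an unlikely pattern occurred. We use such groups as the parts of a circuit.

**Gadgets.** Let $\Gamma$ be a circuit with $m\le2^b$ wires, whose gates have at most two inputs. A *cell* is a wire or a gate. The *states* of a wire are its two values. The states of a gate are the at most four consistent assignments to its inputs and output.

Give each state a *cloud* of $b$ variables. Form a graph by completely joining any two clouds whose states disagree on a wire. A *copy* of $\Gamma$ is a set of variables on which exactly the edges of this graph have been presented as examples, all with label 0. Given the history, $Y$ is a uniform independent set on each copy, independently across disjoint copies.

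A cloud is *active* if $Y$ is nonzero on it. A copy is *sound* if every cell has an active cloud.

**Lemma 10.** *A copy is sound with probability $1-O(m2^{-b})$. Given soundness, its active states describe an evaluation of $\Gamma$ on a uniform input, and the active clouds hold independent uniform nonzero strings. With failure probability at most $2^{-b}$, a copy can be prepared in one batch of examples on $2^{O(mb)}$ variables, or in two batches on $2^{O(m+b)}$ variables.*

*Proof.* Suppose there are $i$ inputs and $c\le2m$ cells. Each cell has at most one active cloud. Each of the $2^i$ evaluations corresponds to exactly $(2^b-1)^c$ sound independent sets, which gives the conditional law.

Now fix $j$ cells to have no active cloud. The active states of the other cells extend to a wire assignment obeying all the remaining gates. There are at most $2^{i+j}$ such assignments. So the ratio of unsound to sound independent sets is at most

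$$\Big(1+\frac2{2^b-1}\Big)^{2m}-1=O(m2^{-b}).$$

The graph has at most $6mb$ vertices, so an attempt on fresh variables succeeds with probability at least $2^{-6mb}$. Parallel attempts give the one-batch bound.

For two batches, first present the edges inside cells. Each cell succeeds with probability at least $2^{-4b}$, and then has any prescribed state active with probability at least $1/5$. Group the successful cells into candidate copies and present the remaining edges. Each candidate succeeds with probability at least $5^{-2m}$. Parallel attempts again give the stated bound. ∎

**Comparing hidden bits.** A *port* for a bit $c$ consists of $b$ wires, called shares, that are uniform subject to having parity $c$. It takes $O(b)$ wires and uses its own random inputs. To *read* a port, present every variable in the clouds of its shares as an example with one zero.

Presenting all pairs between two clouds reveals whether both are active. The labels depend only on this answer and on the strings held in active clouds. In sound copies these strings are independent of the wire values, so they can be simulated.

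To *fuse* two ports with shares $w,w'$ and parities $c,c'$, ask in this way, for each $j$, whether $(w_j,w'_j)=(1,0)$ and whether $(w_j,w'_j)=(0,1)$. The answers reveal $w\oplus w'$, together with $w_j$ wherever the shares differ.

The vector $w\oplus w'$ is uniform with parity $c\oplus c'$, and is independent of $w$ given $c,c'$. Unless it is all ones, the revealed shares form a proper subset of $w$ and are uniform. A fusion therefore reveals $c\oplus c'$, and its answers can be simulated from that bit alone with error at most $2^{1-b}$.

**Lemma 11.** *For every circuit $f$ of size $\sigma$, one can efficiently construct a deterministic pairwise environment with $\mathrm{poly}(\sigma)$ variables and rounds. Its history $\tau$ has the following properties, for polynomial-time partial maps $\mathrm{in}$ and $\mathrm{out}$ and an efficient simulator $\mathrm{Sim}$.*

*(a) With probability at least $0.95$, both maps are defined and $f(\mathrm{in}(\tau,Y))=\mathrm{out}(\tau)$.*

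*(b) For uniform $r$, the law of $\mathrm{Sim}(f(r))$ is within $0.05$ of that of $\tau$. Whenever $\mathrm{out}(\mathrm{Sim}(z))$ is defined, it equals $z$.*

*Proof.* By inserting identity gates, assume that each wire is used at most twice, counting uses as an output. For each input, prepare a gadget holding a uniform bit with two ports. For each gate $g$, prepare a gadget holding:

- uniform bits $c_1,c_2$, with one port each;
- for each $(u_1,u_2)\in\{0,1\}^2$, two ports for $g(c_1\oplus u_1,c_2\oplus u_2)$.

Gates with one input are treated in the same way. Each gadget has $O(b)$ wires, and we use the two-batch preparation.

Process the gates in topological order. Suppose the inputs of $g$ have values $z_1,z_2$, held in unused ports. Fuse these with the ports for $c_1,c_2$, learning $u_i=z_i\oplus c_i$. The ports indexed by $(u_1,u_2)$ now hold $g(z_1,z_2)$, and serve as the output wire of $g$.

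Finally, read the outputs of $f$ to obtain $\mathrm{out}(\tau)$. Let $\mathrm{in}(\tau,Y)$ be the bits in the input gadgets. The equality in (a) holds whenever all copies are prepared and sound.

The simulator runs the preparation on privately drawn variables. For sound copies, the fresh masks $c_i$ make all the $u_i$ uniform and jointly independent of the input. So the simulator draws them uniformly and simulates each fusion. For the output ports it draws uniform shares with parities $z$.

Each port is used at most once, so all errors total $O(\sigma b2^{-b})$. This is at most $0.05$ for some $b=O(\log\sigma)$, and the preparation then has polynomial size. ∎

**Analysis.** A one-way function is a polynomial-time family $f_\lambda$ that every efficient algorithm inverts with only negligible probability on a uniform input. We use the following theorem of Impagliazzo and Luby [IL89]. Suppose that no one-way function exists. Then for every polynomial-time family $g_d$ and every $c$, there is an efficient algorithm $\mathcal A$ such that, for infinitely many $d$ and uniform $w$, the pair $(\mathcal A(g_d(w)),g_d(w))$ is within $d^{-c}$ of $(w,g_d(w))$.

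**Theorem 12.** *The following are equivalent.*

1. *One-way functions exist.*
2. *There is an efficient, deterministic, pairwise environment in which every efficient predictor has $R_n(\rho)\ge d^{1-\gamma}$, for every $\gamma>0$ and all sufficiently large $d$.*
3. *There are an efficient environment and a constant $c$ such that every efficient predictor has $R_n(\rho)\ge d^{-c}$ for all sufficiently large $d$.*

*Proof.* Assume 1, and let $f_\lambda$ be one-way. A *block of scale $\lambda$* runs the environment of Lemma 11 for $f_\lambda$. It then reveals each of its variables by an example with one zero. For some constant $c_0\ge1$, it uses at most $\lambda^{c_0}$ variables. For every power of two $\lambda\ge2$ with $\lambda^{c_0}\le\sqrt d$, fill a separate set of $\lfloor d/\log d\rfloor$ variables with such blocks. Run the blocks one after another.

Suppose that $R_n(\rho)<d^{1-\gamma}$ for infinitely many $d$, where $0<\gamma<1$. For such a $d$, take the largest scale with $\lambda^{c_0}\le d^{\gamma/2}$. It has $\Omega(d^{1-\gamma/2}/\log d)$ blocks. The terms of (1) are nonnegative, so a uniformly chosen block of this scale contributes $o(1)$ redundancy.

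Given $z=f_\lambda(r)$, choose such a block. Run $\rho$ through the earlier blocks using privately drawn variables, and then give it $\tau=\mathrm{Sim}(z)$. During the reveal of the chosen block, draw each label from the prediction of $\rho$. Call the resulting assignment $\hat Y$, and output $\mathrm{in}(\tau,\hat Y)$.

If $\tau$ were the true history of the block, the chain rule would bound the divergence of $(\tau,Y)$ from $(\tau,\hat Y)$ by the block's contribution to (1). Here $Y$ is restricted to the block. By Pinsker's inequality, the two pairs would be at distance $o(1)$. Lemma 11 therefore shows that the output is a preimage of $z$ with probability at least $0.9-o(1)$.

Since $d\le(2\lambda)^{2c_0/\gamma}$, the inverter can try every possible $d$ and check its answers. It succeeds for infinitely many $\lambda$, which is a contradiction. This proves 2, which implies 3.

Finally, suppose 1 fails, and fix an efficient environment. Pad $n$ to a power of two with all-ones examples. Apply the theorem of Impagliazzo and Luby to

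$$(\mathcal S,\ \text{the environment's coins},\ t)\longmapsto(t,a_{1:t},x_{<t}).$$

Conditioning on $t$ multiplies the error by at most $n$. So for infinitely many $d$ we can sample the posterior at every time, with any chosen inverse polynomial expected error. By Lemma 1, statement 3 fails. ∎

The exponent 1 in statement 2 is best possible, because the second algorithm of [VH14] always loses at most $(d+1)\log(n+1)$ bits.

**One round of feedback.** Let $\mathbf A\in\mathbb F_2^{\lambda^2\times\lambda}$ and $r\in\mathbb F_2^\lambda$ be uniform, and let $e$ have independent Bernoulli$(1/8)$ entries. The *subexponential LPN assumption* says that for some $c>0$, no algorithm running in time $2^{\lambda^c}$ recovers $r$ from $(\mathbf A,\mathbf Ar+e)$ with probability at least $1/2$ for infinitely many $\lambda$.

**Theorem 13.** *Under this assumption, there is an efficient pairwise environment that looks at the labels only once, and in which every efficient predictor has redundancy at least $d^{1-o(1)}$.*

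*Proof.* Put $\lambda=\lceil(\log d)^{2/c}\rceil$. Each block draws its own $\mathbf A$ and applies the construction of Lemma 11 to $(r,e)\mapsto\mathbf Ar+e$. The input gadget for a bit of $e$ holds the conjunction of three uniform bits.

All gates outside the input gadgets are linear, so we may always use the ports with index zero. They hold the correct wire value plus an offset computable from the labels. The fusion outcomes remain uniform, and both $\mathrm{out}$ and $\mathrm{Sim}$ can account for the offsets. After preparation, no further choice of example depends on a label.

Here $b=O(\log\log d)$, so the one-batch preparation uses $2^{O((\log\log d)^2)}=d^{o(1)}$ variables per block. Prepare all $d^{1-o(1)}$ blocks, inspect the labels, and then present all remaining examples.

Suppose the redundancy per block tends to zero along some sequence of $d$. Use the inverter of Theorem 12, simulating all other blocks privately. With probability at least $0.9-o(1)$, it finds $(r',e')$ with $\mathbf Ar'+e'=\mathbf Ar+e$ and with $e'$ of weight at most $\lambda^2/6$. This is because the true input of a block has these properties with probability at least $0.95-o(1)$.

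With probability $1-o(1)$, the weight of $e$ is also at most $\lambda^2/6$, and $\mathbf Au$ has weight above $\lambda^2/3$ for every $u\ne0$. In that case $r'=r$. Trying every $d$ belonging to $\lambda$ and checking the weights takes time $2^{O(\lambda^{c/2})}$, contrary to the assumption. ∎

**Discussion.** The gadget graph is a blow-up of the consistency graph of [FGL+96]. Preparing parts by repeated trial, and protecting them against operations whose failure measures a bit, are ideas from linear optical quantum computing [KLM01, BR05]. Selecting an output port after the fusions is a classical form of gate teleportation [GC99]. One-way functions have been characterized by time-bounded Kolmogorov complexity [LP20], and used to prove hardness of posterior sampling under neural network priors [GJP+24]. In Theorem 12 the prior is uniform and each observation is a conjunction of at most two bits.

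## 7 Discussion

The guarantee of Theorem 8 averages over the target. A guarantee for every target can be added cheaply. Mixing with the second algorithm of [VH14] at weight $\varepsilon\le1/2$ adds $O(\varepsilon)$ redundancy, and bounds the loss on every realizable sequence by $(d+1)\log(n+1)+\log(1/\varepsilon)$.

The polynomial in our analysis has a large degree, and we make no claim of practical speed. We leave open whether Theorem 8 extends to examples with three zeros, and whether Corollary 9 extends to arbitrarily biased inputs.

## 8 Conclusion

Examples with two zeros make Bayesian inference over conjunctions #P-hard in the worst case. On typical labels, their difficulty depends on how they were chosen. If they were chosen without sight of the labels, Bayes can be matched in polynomial time, on every graph and for every product prior. If they were chosen with feedback, matching Bayes is hard exactly when one-way functions exist.
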